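# How Many Domains Suffice in High Dimension? A Tight Logarithmic Bound for Subgaussian Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning a halfspace in $\mathbb R^d$ takes order $d$ examples. We ask whether generalizing across domains also takes order $d$ domains. We show that, at fixed accuracy, $\Theta(\log d)$ domains are necessary and sufficient when each domain is subgaussian with bounded marginal densities. Labels are arbitrary, and the only link between the domains is that some hypothesis performs reasonably well on all of them. The upper bound is polynomial in the inverse accuracy, and it extends to functions of halfspaces and to norm-bounded ReLU networks of any width. It also holds when an adversary chooses the domains: after $O(\log d)$ failures, the learned classifier performs well on *every* domain in the family. For halfspaces through the origin, we achieve this in polynomial time at fixed accuracy. Finally, we use locally decodable codes to show that bounded covariance cannot replace subgaussianity.

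## 1 Introduction

A hospital can supply millions of patient records, each with thousands of features. Recruiting a second hospital is much harder than collecting more records from the first, and recruiting thousands is rarely possible. The same imbalance appears when the sources of data are laboratories, cameras, or countries. A useful theory of domain generalization therefore has to cover the case in which there are far fewer domains than model parameters.

Dwork, Hu, and Shao [DHS25] proposed a general model for this problem. A domain is a distribution over labeled examples. One assumes that some hypothesis has moderate error, say $0.2$, on every domain. The learner collects data from a few domains and seeks error at most $\tau$, say $0.3$, on new ones. The task is hard because hypotheses that exploit local quirks may do much better than $0.2$ on the observed domains and fail elsewhere.

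They bound the number of domains through the *domain shattering dimension*. For a class of VC dimension $d$ and an error gap $\alpha$, this dimension is $O(d\log(1/\alpha))$, and it is smaller when the domains form a few clusters of similar distributions. Neither bound helps when the model is large and the domains are diverse. Some restriction is needed, since a domain concentrated on one point carries no more information than one example. The usual restriction in high-dimensional statistics is that the features have light tails, which leads to our question:

> **If every domain has light tails, but the domains are otherwise unrelated, how many of them does a $d$-dimensional model need?**

### 1.1 Our Contributions

We show that the answer is $\Theta(\log d)$. For halfspaces on subgaussian domains with bounded marginal densities, the domain shattering dimension is at most $\mathrm{poly}(1/\alpha)\log d$ (Theorem 4.1). The dependence on $d$ is exponentially better than in the VC bound, even though this family contains $2^d$ domains that are pairwise far apart. The theorem also covers Boolean functions of several halfspaces, and ReLU networks with bounded Frobenius norms under the ramp loss.

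The bound does not require the domains to be random. Suppose that whenever the current classifier fails on some domain, an adversary picks one such domain and the learner collects data there. After $\mathrm{poly}(1/\alpha)\log d$ rounds, no failing domain remains. For halfspaces through the origin and fixed accuracy, a maximum-entropy algorithm achieves $O(\log d)$ rounds in polynomial time (Theorem 6.1).

We prove two lower bounds. Every learner needs $\Omega(\log d)$ domains, even with unlimited unlabeled data from the test domain (Theorem 4.4). If subgaussianity is weakened to bounded covariance, then $d^{0.99}$ domains can be necessary at accuracy $1/\mathrm{polylog}(d)$ (Theorem 7.1).

The main technical result is Theorem 4.3. It says that if all linear and quadratic statistics of a random parameter are concentrated, then so is its risk under every Lipschitz loss on every subgaussian domain. An entropy argument shows that $O(\log d)$ bits of information suffice to concentrate these statistics.

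### 1.2 Related Work

The closest work is [DHS25]. Later papers sharpen the passage from scale-sensitive dimensions to uniform convergence [AMMSW26, AHMW26], whereas we bound the dimension itself. Bounds that reduce each domain to one example [GBLH22] also scale linearly in $d$ for halfspaces. Dwork, Ghasemi, and Hu [DGH26] study adversarial domains and count the examples needed from a given list of sources. Rosenfeld, Ravikumar, and Risteski [RRR22] treat domain generalization as an online game. For convex Lipschitz losses, gradient descent has dimension-free regret in such games, but our losses are not convex.

Invariant risk minimization [ABGL19] can need linearly many domains [RRR21]. Logarithmically many [CRSMR22], or even constantly many [WSLZ22], suffice in Gaussian generative models with invariant features and sufficiently varied spurious features. We assume no generative model, invariance, or diversity condition.

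For the squared loss, a logarithmic bound follows from the noncommutative Khintchine inequality. Other losses involve higher moments, and the corresponding inequality for general tensors is an open conjecture ([BDLNR26, Conjecture 16], see also [BGJLR25]). Theorem 6.2 gives such an inequality for moment tensors of subgaussian distributions. It is related to the sum-of-squares certificates of [DHPT25], which are one-sided bounds.

Our proofs rely on van Handel's strengthening [vH25] of Talagrand's subgaussian comparison theorem, and on a coupling of Hua, Song, and Tudose [HST26]. Chen and Sanz-Alonso [CS26] previously used this kind of coupling to bound polynomial moments. We also borrow several ideas:

- conditioning until a potential stabilizes, from correlation rounding [BRS11, RT12];
- the near-Gaussianity of typical projections [Sud78];
- von Neumann entropy as a potential in online learning [ACHKN18];
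- sandwiching polynomials for halfspaces [DGJSV10];
- the link between locally decodable codes and the geometry of normed spaces [BNR12].

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm of a vector, matrix, or tensor, and $\|\cdot\|_{\rm op}$ and $\|\cdot\|_{\rm tr}$ for the operator and trace norms. For a symmetric tensor $T$, we abbreviate $T(v,\dots,v)$ to $T(v)$. The letters $c,C$ denote universal positive constants whose values may change. Throughout, $d\ge2$ and $K,L,\Lambda,B\ge1$.

**Definition 2.1.** A random vector $x\in\mathbb R^d$, not necessarily centered, is *$K$-subgaussian* if $\Pr[|\langle v,x\rangle|>t]\le2e^{-t^2/(2K^2)}$ for all unit vectors $v$ and all $t>0$. It is *$L$-anticoncentrated* if $\Pr[|\langle v,x\rangle-b|\le t]\le Lt$ for all such $v,t$ and all $b\in\mathbb R$.

Let $G\sim N(0,I_d)$. We write $X\preceq_{\rm cx}X'$ if $\mathbb Ef(X)\le\mathbb Ef(X')$ for every convex $f$. A distribution is *strongly log-concave* if it has a log-concave density with respect to the law of $G$. A centered, strongly log-concave $Y$ satisfies the standard bounds
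$$\operatorname{Var}f(Y)\le\mathbb E|\nabla f(Y)|^2,\qquad \operatorname{Cov}(Y)\preceq I,\qquad \mathbb Ee^{\langle v,Y\rangle}\le e^{|v|^2/2}.$$

**Theorem 2.2** ([vH25, Theorem 1.1] and [HST26, Proposition 3.3]).

1. Every centered $1$-subgaussian vector $X$ satisfies $X\preceq_{\rm cx}CG$.
2. If $X$ is finitely supported and $X\preceq_{\rm cx}G/2$, then $X$ and $G$ can be coupled so that the conditional law of $G$ given $X$ is strongly log-concave with mean $X$.

**The coupling.** Let $x$ be $K$-subgaussian with a binary label $y$, and let $\xi$ be an independent uniform sign. By part 1, there is a universal $C_0\ge1$ such that $X=\xi x/(C_0K)\preceq_{\rm cx}G/2$. Let $J$ record $\xi$, $y$, and the cell containing $x$ in a finite partition of $\mathbb R^d$. Put $x_j=\mathbb E[X\mid J=j]$. Jensen's inequality gives $x_J\preceq_{\rm cx}G/2$, so part 2 provides a coupling in which
$$G=x_J+Y,\qquad Y\text{ given }J=j\text{ is centered and strongly log-concave.}\tag{1}$$
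We write $\Sigma_j$ for the covariance of this conditional law, and $Z_j(v)=\mathbb E[e^{v^\top Y}\mid J=j]$. Refining the partition makes $x_J\to X$ in every $L^p$ with $p<\infty$.

The next lemma iterates the Poincaré inequality, a standard device (compare [KS17]).

**Lemma 2.3.** Let $Y$ be centered and strongly log-concave. Let $Z(v)=\mathbb Ee^{v^\top Y}$, and let $\kappa_k=\nabla^k\log Z(0)$ be the $k$-th cumulant tensor. For $k\ge2$ and $a\in\mathbb R^d$,
$$|\kappa_k(a,\cdot,\dots,\cdot)|\le(k-1)!\,|a|.$$

*Proof.* Let $A_k(y)=\nabla_v^k\big(e^{v^\top y}/Z(v)\big)\big|_{v=0}$. For $k\ge1$ and a symmetric $k$-tensor $T$, the function $\langle A_k(y),T\rangle$ has mean zero. Its $i$-th partial derivative is $k\langle A_{k-1}(y),T(e_i,\cdot,\dots,\cdot)\rangle$. By the Poincaré inequality and induction, $\mathbb E\langle A_k(Y),T\rangle^2\le(k!)^2|T|^2$.

Differentiating $\langle a,\nabla\log Z(v)\rangle=\mathbb E[\langle a,Y\rangle e^{v^\top Y}]/Z(v)$ gives $\kappa_k(a,\cdot,\dots,\cdot)=\mathbb E[\langle a,Y\rangle A_{k-1}(Y)]$. Pair this with a symmetric tensor of norm one and apply Cauchy–Schwarz. ∎

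**Lemma 2.4.** For every $\Lambda$-Lipschitz $f:\mathbb R^r\to[0,1]$ and $\lambda>0$, there is a smooth $g$ with $|f-g|\le C\Lambda\sqrt r/\lambda$ and $|\partial^\nu g|\le\lambda^{|\nu|}$ everywhere, for every multi-index $\nu$ of order $|\nu|$.

*Proof.* The probability density $\varphi(t)\propto(\sin(t/4)/t)^4$ has finite variance, and its Fourier transform is supported in $[-1,1]$. Bernstein's inequality gives $\|\varphi^{(k)}\|_{L^1}\le1$ for all $k$. Convolve $f$ with $\prod_i\lambda\varphi(\lambda t_i)$. ∎

**Matrix entropy.** For a positive semidefinite $m\times m$ matrix $\Gamma$ of trace at most one, let $S(\Gamma)$ be the Shannon entropy of its eigenvalues together with $1-\operatorname{tr}\Gamma$. Then $0\le S(\Gamma)\le\log(m+1)$. If $\Gamma=\sum_ip_i\Gamma_i$ is a convex combination of such matrices, the quantum Pinsker inequality gives
$$S(\Gamma)-\sum_ip_iS(\Gamma_i)\ge\frac12\sum_ip_i\|\Gamma_i-\Gamma\|_{\rm tr}^2.\tag{2}$$

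## 3 Problem Setup for Domain Generalization

A domain $\mathcal D$ is a distribution of $(x,y)\in\mathbb R^d\times\{\pm1\}$. Let $\mathcal G_K$ consist of all domains in which $x$ is $K$-subgaussian, and let $\mathcal G_{K,L}$ consist of those in which $x$ is also $L$-anticoncentrated. For constant $K$ and $L$, examples include arbitrary mixtures of Gaussians whose means have norm $O(1)$ and whose covariance eigenvalues are $\Theta(1)$. There is no condition on the labels.

The error of a classifier $h$ is $\mathrm{err}_{\mathcal D}(h)=\Pr[h(x)\ne y]$. For a randomized classifier, the probability includes its own coins. We consider two settings.

- **(A) Functions of halfspaces.** Fix a set $\mathcal B$ of Boolean functions on $r$ bits. The class $\mathcal H$ consists of the maps $x\mapsto\phi\big((\mathrm{sign}(\langle w_i,x\rangle-b_i))_{i\le r}\big)$ with $\phi\in\mathcal B$ and $|w_i|=1$. The domains lie in $\mathcal G_0=\mathcal G_{K,L}$, and $\mathrm{loss}_{\mathcal D}=\mathrm{err}_{\mathcal D}$. Halfspaces are the case $r=1$.
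- **(B) ReLU networks.** The class $\mathcal H$ consists of the real-valued networks $h(x)=W_H(\cdots(W_2(W_1x)_+)_+\cdots)_+$ of depth $H$ and arbitrary widths with $\prod_i|W_i|\le B$. The domains lie in $\mathcal G_0=\mathcal G_K$. We use the ramp loss $\mathrm{loss}_{\mathcal D}(h)=\mathbb E\min\{1,(1-yh(x))_+\}$, which upper bounds the error of $\mathrm{sign}\,h$.

Fix $0<\alpha\le\tau\le1$. We call $\mathcal G\subseteq\mathcal G_0$ *feasible* if some $h^\star\in\mathcal H$ has $\mathrm{loss}_{\mathcal D}(h^\star)\le\tau-\alpha$ for all $\mathcal D\in\mathcal G$. The learner does not know $\mathcal G$. As in [DHS25], it may draw any finite number of examples from each domain it observes.

**Definition 3.1 (Random domains).** The learner observes $n$ independent domains from a distribution $\mathcal P$ on a feasible family. Its output $h$ is evaluated by $\mathrm{Er}_{\mathcal P,\tau}(h)=\Pr_{\mathcal D\sim\mathcal P}[\mathrm{err}_{\mathcal D}(h)>\tau]$.

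**Definition 3.2 (Adversarial domains).** Let $\mathcal G$ be feasible. In each round, the learner announces a randomized classifier. The process stops if this classifier has error at most $\tau$ on every domain in $\mathcal G$. Otherwise, an adversary chooses a domain in $\mathcal G$ on which the error exceeds $\tau$, and the learner observes it.

**Definition 3.3 (Domain shattering dimension [DHS25]).** $\mathrm{Gdim}(\mathcal H,\mathcal G_0,\tau,\alpha)$ is the largest size of a set of domains in $\mathcal G_0$ with the following property. For each of its subsets, some $h\in\mathcal H$ has loss below $\tau-\alpha$ on the subset and above $\tau$ on the remaining domains.

One quantity controls all three notions. For functions $F_{\mathcal D}:\mathcal A\to[0,1]$ indexed by domains, the *sequential Rademacher complexity* is
$$\mathfrak R_n=\sup\ \frac1n\,\mathbb E_\sigma\sup_{a\in\mathcal A}\sum_{t=1}^n\sigma_tF_{\mathcal D_t}(a).$$
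Here $\sigma$ is uniform on $\{\pm1\}^n$, and the outer supremum ranges over all choices of $\mathcal D_t$ as a function of $\sigma_1,\dots,\sigma_{t-1}$.

We use the following theorem of Rakhlin, Sridharan, and Tewari [RST15]. If $\mathcal A$ and the family of functions are finite, there is a rule choosing a distribution $q_t$ on $\mathcal A$ from $F_1,\dots,F_{t-1}$ such that every sequence from the family satisfies
$$\frac1n\sum_t\mathbb E_{a\sim q_t}F_t(a)\le\min_a\frac1n\sum_tF_t(a)+2\mathfrak R_n.\tag{3}$$

## 4 Characterizing the Domain Sample Complexity of Subgaussian Domains

### 4.1 Upper Bound

**Theorem 4.1.** Let
$$N=\begin{cases}\big\lceil(2KLr/\alpha)^C\log d+C\alpha^{-2}\log|\mathcal B|\big\rceil&\text{in setting (A)},\\[2pt] \big\lceil(2KBH/\alpha)^C\log d\big\rceil&\text{in setting (B)}.\end{cases}$$
The following hold for every $\tau$ and every $\delta>0$.

1. $\mathrm{Gdim}(\mathcal H,\mathcal G_0,\tau,\alpha)\le N$.
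2. For adversarial domains, some learner stops after observing at most $N$ domains, with probability at least $1-\delta$.
3. For $n$ random domains, some learner outputs a randomized classifier with $\mathbb E\,\mathrm{Er}_{\mathcal P,\tau}\le N/n+\delta$.

Part 1 also gives a guarantee for a single hypothesis from $\mathcal H$. By Theorem 4.1 of [DHS25], applied with gap $\alpha/2$, minimizing the largest empirical loss over the $n$ observed domains achieves $\mathrm{Er}_{\mathcal P,\tau}=O((N\log^2n+\log(1/\delta))/n)$ with probability $1-\delta$.

We derive Theorem 4.1 from a bound for general Lipschitz losses. A *Lipschitz model* consists of a finite set $\Theta$ and losses $\ell_\theta:\mathbb R^r\times\{\pm1\}\to[0,1]$ that are $\Lambda$-Lipschitz in the first argument. Its risks are
$$F_{\mathcal D}(W,\theta)=\mathbb E_{\mathcal D}\,\ell_\theta(Wx,y),\qquad W\in\mathbb R^{r\times d},\quad|W|\le1,\quad\theta\in\Theta.$$
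Put $\Delta=\log(3rd)$.

**Theorem 4.2.** For every $\eta\in(0,1)$, the risks of a Lipschitz model on $\mathcal G_K$ satisfy
$$\mathfrak R_n\le\eta+\sqrt{\frac{(CK\Lambda r^{3/2}/\eta)^{20}\,\Delta+2\log|\Theta|}{n}}.$$

The proof rests on the following notion. Let $W$ be a random matrix with $|W|\le1$ on a finite probability space, and let $w\in\mathbb R^{rd}$ list its entries. We call $W$ *$\varepsilon$-settled* if every event $A$ of probability $p>0$ satisfies
$$\Delta\,\big|\mathbb E[w\mid A]-\mathbb Ew\big|^2+\big\|\mathbb E[ww^\top\mid A]-\mathbb Eww^\top\big\|_{\rm tr}^2\le\varepsilon^2\log(e/p).\tag{4}$$
A settled matrix can be far from constant. For example, it can be spread almost uniformly over a high-dimensional sphere.

**Theorem 4.3.** There is a universal $c_0>0$ with the following property. Let $\rho\ge4$, and let $W$ be $\varepsilon$-settled for $\varepsilon=c_0\rho^{-10}$. For every $\mathcal D\in\mathcal G_K$ and every fixed $\theta$, the risk $F(W)=F_{\mathcal D}(W,\theta)$ satisfies
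$$\mathbb E|F(W)-\mathbb EF(W)|\le CK\Lambda r^{3/2}/\rho.$$

We prove Theorem 4.3 in Section 5.

*Proof of Theorem 4.2.* Take $\rho=CK\Lambda r^{3/2}/\eta$, so that the bound in Theorem 4.3 is at most $\eta$, and put $\varepsilon=c_0\rho^{-10}$. Fix the functions $\mathcal D_t(\sigma_1,\dots,\sigma_{t-1})$. Let $(W,\theta)$ be a maximizer in the definition of $\mathfrak R_n$, viewed as a function of $\sigma$.

We repeatedly refine a partition of $\{\pm1\}^n$. Begin with the partition according to $\theta$. For $t=1,\dots,n$, do the following.

- While $W$ conditioned on some cell is not $\varepsilon$-settled, split that cell by an event violating (4). Call this an *extra split*. This stage ends because the space is finite. Let $\Pi_t$ be the resulting partition.
- Split every cell according to $\sigma_t$.

To a partition $\Pi$ assign the potential
$$\mathbb E\Big[\Delta\,\big|\mathbb E[w\mid\Pi]\big|^2-S\big(\mathbb E[ww^\top\mid\Pi]\big)\Big]\in[-\Delta,\Delta].$$
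By (2) and the variance decomposition, no split decreases the potential. Consider an extra split of a cell of mass $q$ by an event of conditional probability $p$. It raises the potential by at least $\frac12\varepsilon^2qp\log(e/p)$. It raises the Shannon entropy of the partition by $q$ times the binary entropy of $p$, which is at most $qp\log(e/p)$. Hence all extra splits together contribute entropy at most $4\Delta/\varepsilon^2$.

The final partition consists of singletons and has entropy $n\log2$. Let $\mu_t=\mathbb E[\sigma_t\mid\Pi_t]$. By Pinsker's inequality, the split according to $\sigma_t$ contributes entropy at most $\log2-\mathbb E\mu_t^2/2$. Therefore
$$\sum_t\mathbb E\mu_t^2\le2\log|\Theta|+8\Delta/\varepsilon^2.$$
On each cell of $\Pi_t$, both $\theta$ and $\mathcal D_t$ are constant, and $W$ is settled. Write $F_t=F_{\mathcal D_t}(W,\theta)$. Theorem 4.3 gives
$$\mathbb E\sigma_tF_t\le\mathbb E\big|F_t-\mathbb E[F_t\mid\Pi_t]\big|+\mathbb E|\mu_t|\le\eta+\mathbb E|\mu_t|.$$
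Average over $t$ and apply Cauchy–Schwarz. ∎

*Proof of Theorem 4.1.* We first show that, for every $\eta\in(0,1)$, each $h\in\mathcal H$ is approximated by a mixture of pairs $(W,\theta)$ from one Lipschitz model. The risk of the mixture will be within $O(\eta)$ of $\mathrm{loss}_{\mathcal D}(h)$ for all $\mathcal D\in\mathcal G_0$.

In setting (A), let $W$ have rows $w_i/\sqrt r$, and let $t=\eta/(Lr)$. Clip each $b_i$ to magnitude $CK\sqrt{\log(2r/\eta)}$, round it to a multiple of $t$, and add independent noise that is uniform on $[-t,t]$. By Definition 2.1, the prediction changes with probability $O(\eta)$. Averaging over the noise gives a loss that is $(Lr^2/\eta)$-Lipschitz in $Wx$. The index $\theta$ records $\phi$ and the rounded thresholds, so $\log|\Theta|\le\log|\mathcal B|+Cr\log(2KLr/\eta)$.

In setting (B), we use Maurey's sampling argument. Factor out $B$, so that all $|W_i|\le1$. By Cauchy–Schwarz, the map $a\mapsto W_{i+1}(W_ia)_+$ is a convex combination of maps $a\mapsto v\langle w,a\rangle_+$ with $|v|,|w|\le1$. For $i=1,\dots,H-1$ in turn, replace it by the average of $r$ independent samples from this combination. If we place a factor $r^{-1/2}$ in each of the two new matrices, both still have norm at most one.

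The input $a$ of every layer satisfies $\mathbb E\langle w,a\rangle^2\le CK^2$, because either $a=x$ or $|a|\le|W_1x|$. The later layers are $1$-Lipschitz. So the output changes by at most $CKBH/\sqrt r$ in expectation, and we take $r=\lceil(KBH/\eta)^2\rceil$. The sampling does not depend on the domain. Finally, let $W=W_1$, and let $\theta$ record $W_2,\dots,W_H$ up to distance $\eta/(KBH)$. Then $\Lambda=B$ and $\log|\Theta|\le CHr^2\log(2KBH/\eta)$.

Mixtures do not increase $\mathfrak R_n$. Taking $\eta=c\alpha$ in Theorem 4.2 therefore shows that the losses of $\mathcal H$ satisfy
$$\mathfrak R_n\le\alpha/8\quad\text{for all }n\ge N.\tag{5}$$

*Part 1.* A shattered set of $n$ domains gives $\mathfrak R_n\ge\alpha/2$, so $n<N$.

*Part 2.* The risks of a Lipschitz model, and their mixtures, are totally bounded in the supremum norm over $\mathcal G_0$. Since $\eta$ was arbitrary, so are the losses of $\mathcal H$. Choose a finite $\alpha/8$-net $\mathcal A\subseteq\mathcal H$ in this norm.

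On each observed domain, estimate the losses of $\mathcal A$ to within $\alpha/16$, rounding to a fixed grid. With enough examples, all estimates in the first $N$ rounds are accurate with probability $1-\delta$. The possible accurate estimates form a finite family, whose complexity at horizon $N$ is at most $3\alpha/16$ by (5). The learner announces the mixtures $q_t$ from (3). If it observed $N$ domains, its average error on them would be at most
$$\frac\alpha{16}+\Big(\tau-\alpha+\frac\alpha8+\frac\alpha{16}\Big)+\frac{3\alpha}8<\tau,$$
although each of these errors exceeds $\tau$. This is a contradiction.

*Part 3.* Run the learner from part 2 with threshold $\tau-\alpha/2$ and gap $\alpha/2$, enlarging $C$ accordingly. Process the $n$ random domains in order. On each, estimate the current classifier's error to within $\alpha/4$. Pass the domain to the learner only if the estimate exceeds $\tau-\alpha/4$.

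Except with probability $\delta$, at most $N$ domains are passed, and they include every domain on which the current error exceeds $\tau$. Output the classifier in use at a uniformly random step. It is independent of the domain drawn at that step, so $\mathbb E\,\mathrm{Er}_{\mathcal P,\tau}\le N/n+\delta$. ∎

### 4.2 Lower Bound

For fixed $K,L,\alpha$, the rate $(\log d)/n$ in Theorem 4.1 is optimal. Dwork, Hu, and Shao ask whether unlabeled test data can reduce the number of domains. For this family, it saves at most a constant factor.

**Theorem 4.4.** Consider halfspaces on $\mathcal G_{6,80}$ with $\tau=0.3$ and $\alpha=0.1$, and let $k=\lfloor\log_2d\rfloor$. Then $\mathrm{Gdim}\ge k$. For every learner observing $n$ random domains, some $\mathcal P$ on a feasible family forces
$$\mathbb E\,\mathrm{Er}_{\mathcal P,\tau}\ge\tfrac14\min\{1,k/(2n)\}.$$
This holds even if the learner knows the observed domains exactly and may adapt its classifier to the distribution of $x$ in the test domain.

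*Proof.* Let $V_1,\dots,V_d$ be independent. Each equals $1$ with probability $0.9$ and $-9$ otherwise, plus independent $N(0,10^{-4})$ noise. For $a\in\{\pm1\}^d$, let $\mathcal D(a)$ have a uniform label $y$ and features $x_j=ya_jV_j$. Hoeffding's inequality and the Gaussian noise place $\mathcal D(a)$ in $\mathcal G_{6,80}$. The halfspace $\mathrm{sign}(x_j)$ has error below $0.11$ if $a_j=1$, and above $0.89$ otherwise. The domain $\mathcal D(-a)$ is $\mathcal D(a)$ with its labels flipped.

Fix a surjection $j\mapsto\sigma(j)$ from $\{1,\dots,d\}$ onto $\{\pm1\}^k$, and put $a^i=(\sigma(j)_i)_j$. The domains $\mathcal D(a^1),\dots,\mathcal D(a^k)$ are shattered.

We now use label flipping as in [DHS25]. Draw $\sigma^\star\in\{\pm1\}^k$ uniformly, and let $p=\min\{1,k/(2n)\}$. Let $\mathcal P$ give mass $p/k$ to each $\mathcal D(\sigma_i^\star a^i)$, and the remaining mass to $\mathcal D(1,\dots,1)$. A coordinate $j$ with $\sigma(j)=\sigma^\star$ witnesses feasibility.

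Each index $i$ is unobserved with probability at least $1/2$. In that case, $\sigma_i^\star$ is uniform given all the learner's information, since $\mathcal D(\pm a^i)$ have the same distribution of $x$. The errors of any classifier on these two domains sum to one. The learner therefore fails on domain $i$ with conditional probability at least $1/2$. Summing over $i$ gives $p/4$. ∎

## 5 Linear and Quadratic Statistics Control Subgaussian Risks

This section proves Theorem 4.3. The coupling (1) turns a subgaussian vector into a Gaussian by adding log-concave noise. We show that, along the directions of a settled matrix, this noise is itself very nearly Gaussian, and then we divide it out. The division requires a *multiplicative* approximation of its moment generating function at large complex arguments (Lemma 5.2). This is what keeps the dependence on the accuracy polynomial.

Put $U=(W-\mathbb EW)/2$, so that $|U|\le1$, and let $u$ list its entries. For a complex vector $a$ and a complex matrix $M$ with $|a|\le1$ and $\|M\|_{\rm op}\le1$, we have
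$$\Pr[|a^\top u|>t]\le4e\cdot e^{-\Delta t^2/\varepsilon^2},\tag{6}$$
$$\Pr\big[|u^\top Mu-\mathbb Eu^\top Mu|>t\big]\le4e\cdot e^{-t^2/(2\varepsilon^2)}.\tag{7}$$
Indeed, by (4), conditioning on an event of probability $p$ moves $\mathbb Eu$ by at most $\frac\varepsilon2\sqrt{\log(e/p)/\Delta}$. It moves $\mathbb Euu^\top$ by at most $\varepsilon\sqrt{\log(e/p)}$ in trace norm. Apply these bounds to the four events that the real or imaginary part of the deviation, with either sign, exceeds $t/\sqrt2$.

### 5.1 The Noise Is Nearly Gaussian

We need the following helper lemma. Its weighted Cauchy–Schwarz step is familiar from quantum information theory [Ren05].

**Lemma 5.1.** Let $T$ be a real symmetric $k$-tensor, $k\ge3$, with $|T(a,\cdot,\dots,\cdot)|\le|a|$ for all $a$. Let $v,v'$ be independent copies of a random vector in the unit ball of $\mathbb C^d$, and write $\langle v,v'\rangle=\sum_iv_i\overline{v_i'}$. For every $b>0$,
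$$(\mathbb E|T(v)|)^2\le2\big(b^{k-2}+d\Pr[|\langle v,v'\rangle|>b]\big).$$

*Proof.* The hypothesis on $T$ extends to complex $a$. Work in an orthonormal basis of $\mathbb C^d$ in which $\mathbb Evv^*$ is diagonal, with entries $\gamma_i$. Put $\beta_i=\gamma_i+1/d$. Choose a phase $s=s(v)$ with $sT(v)=|T(v)|$, and let $M=\mathbb E[s\,v^{\otimes k}]$. Writing $I$ for the last $k-2$ indices,
$$(\mathbb E|T(v)|)^2\le\Big(\sum_{i,j,I}\sqrt{\beta_i\beta_j}\,|T_{ijI}|^2\Big)\Big(\sum_{i,j,I}\frac{|M_{ijI}|^2}{\sqrt{\beta_i\beta_j}}\Big).$$
By symmetry of $T$ and $\sqrt{\beta_i\beta_j}\le(\beta_i+\beta_j)/2$, the first factor is at most $\sum_i\beta_i\le2$. The second factor equals
$$\mathbb E\big[s(v)\overline{s(v')}\,\omega^2\langle v,v'\rangle^{k-2}\big],\qquad\text{where }\omega=\sum_i\beta_i^{-1/2}v_i\overline{v_i'}.$$
We have $|\omega|^2\le d$ and $\mathbb E|\omega|^2=\sum_i\gamma_i^2/\beta_i\le1$. Split the expectation according to whether $|\langle v,v'\rangle|\le b$. ∎

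Take the coupling (1), independently of $U$. Define $V_j=\mathbb E_U[U(I-\Sigma_j)U^\top]$, so that $0\preceq V_j\preceq I$. For $z\in\mathbb C^r$, define the entire function
$$R_{j,U}(z)=Z_j(U^\top z)\exp\big(\tfrac12z^\top V_jz-\tfrac12z^\top UU^\top z\big).$$

**Lemma 5.2.** If $c_0$ is small enough, then $\mathbb E_U|R_{j,U}(z)-1|^2\le C/\rho^2$ for all $j$ and all $|z|\le\rho$.

*Proof.* Fix a complex unit vector $\zeta$. Put $v=U^\top\zeta$ and $R(t)=R_{j,U}(t\zeta)$ for $t\in\mathbb C$. Strong log-concavity gives
$$|R(t)|\le e^{3|t|^2/2}.\tag{8}$$
Near zero, $\log R(t)=\sum_{k\ge2}c_kt^k$. If $\kappa_k$ denotes the $k$-th cumulant tensor of $Y$ given $J=j$, then
$$c_2=\tfrac12\big(\mathbb E[v^\top(I-\Sigma_j)v]-v^\top(I-\Sigma_j)v\big),\qquad c_k=\kappa_k(v)/k!\quad(k\ge3).$$
Set $b=\rho^{-8}$ and $m=\lceil20\rho^2\rceil$. Since $b^2/\varepsilon^2=\rho^4/c_0^2$ and $\Delta\ge\max\{1,\log d\}$, a small enough $c_0$ ensures
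$$4e\cdot e^{-b^2/(2\varepsilon^2)}\le e^{-m},\qquad d\,e^m\cdot4e\cdot e^{-\Delta b^2/\varepsilon^2}\le b^m.\tag{9}$$
The coefficient $c_2$ is a centered quadratic form in $u$ whose matrix has operator norm at most one. By (7) and (9), $\Pr[|c_2|>b]\le e^{-m}$.

For $3\le k\le m$, Lemma 2.3 allows us to apply Lemma 5.1 to $T=\kappa_k/(k-1)!$. Suppose the event $A=\{|T(v)|>2b^{(k-2)/2}\}$ had probability at least $e^{-m}$. For fixed $v'$, the quantity $\langle v,v'\rangle$ is a linear form in $u$ of norm at most one. Conditioning on $A$ multiplies the probability in (6) by at most $e^m$. Applying Lemma 5.1 to the conditional law of $v$, and using (9), we would get
$$\big(\mathbb E[\,|T(v)|\mid A]\big)^2\le2(b^{k-2}+b^m)\le4b^{k-2}.$$
This contradicts the definition of $A$.

Thus, outside an event of probability at most $me^{-m}$,
$$\sum_{k=2}^m|c_k|\rho^k\le\rho^{-6}+\sum_{k\ge3}\rho^{8-3k}\le2/\rho.$$
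Now let $|t|\le\rho$. The Taylor terms of $R$ of degrees $1,\dots,m$ depend only on $c_2,\dots,c_m$. Outside the exceptional event, their absolute values sum to at most $e^{2/\rho}-1$. By (8) and Cauchy's estimate on the circle of radius $2\rho$, the higher terms contribute at most $e^{6\rho^2}2^{-m}$. Hence $|R(t)-1|\le C/\rho$ outside the exceptional event. By (8), that event contributes at most $4e^{3\rho^2}me^{-m}\le C/\rho^2$ to the second moment. ∎

### 5.2 Proof of Theorem 4.3

It suffices to bound $|\mathbb E[sF(W)]|$ for every real function $s$ of $W$ with $|s|\le1$ and $\mathbb Es=0$. To see this, let $s_0=\mathrm{sign}(F-\mathbb EF)$ and take $s=(s_0-\mathbb Es_0)/2$.

**Step 1: smoothing.** We have $Wx=C_0K\xi\,((\mathbb EW)X+2UX)$. Replacing $X$ by $x_J$ changes $F$ by an arbitrarily small amount, uniformly in $W$. Since $J$ determines $\xi$ and $y$, we may assume that
$$F(W)=\mathbb E_Jf_J(Ux_J),$$
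where each $f_j:\mathbb R^r\to[0,1]$ is a fixed $2C_0K\Lambda$-Lipschitz function. Apply Lemma 2.4 with $\lambda=\rho/(2r)$ to replace $f_j$ by $g_j$. The error is at most $CK\Lambda r^{3/2}/\rho$. It remains to prove
$$\big|\mathbb E_U\mathbb E_J[s\,g_J(Ux_J)]\big|\le C/\rho.\tag{10}$$

**Step 2: pairing with power series.** For an entire function $P(z)=\sum_\nu P_\nu z^\nu$ on $\mathbb C^r$, define
$$\|P\|_\lambda=\sum_\nu|P_\nu|\lambda^{|\nu|},\qquad[g_j,P]=\sum_\nu P_\nu\,\partial^\nu g_j(0).$$
For $a\in\mathbb R^r$, Taylor's formula gives $[g_j,e^{a^\top z}P]=\sum_\nu P_\nu\partial^\nu g_j(a)$. Hence, for every real $V\succeq0$,
$$[g_j,e^{a^\top z}]=g_j(a),\qquad\big|[g_j,e^{a^\top z}P]\big|\le\|P\|_\lambda,\qquad\big|[g_j,e^{z^\top Vz/2}P]\big|\le\|P\|_\lambda.\tag{11}$$
The last bound follows from the second by averaging over $a\sim N(0,V)$. Here and below, sums and expectations can be exchanged because $\|\cdot\|_\lambda$ is submultiplicative and $\|e^{a^\top z}\|_\lambda=e^{\lambda\sum_i|a_i|}$ is integrable under Gaussian measures.

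Let $z$ be uniform on the torus $|z_1|=\dots=|z_r|=2\lambda\sqrt r$, on which $|z|=\rho$. Cauchy–Schwarz and Parseval's identity give
$$\|P\|_\lambda^2\le\Big(\sum_\nu(4r)^{-|\nu|}\Big)\mathbb E_z|P(z)|^2\le2\,\mathbb E_z|P(z)|^2.\tag{12}$$
In particular, Lemma 5.2 gives $\mathbb E_U\|R_{j,U}-1\|_\lambda\le C/\rho$.

**Step 3: the Gaussian term.** Define
$$P_G(z)=\mathbb E_U\big[s\exp\big(z^\top UG-\tfrac12z^\top UU^\top z\big)\big].$$
Let $(U',s')$ be an independent copy of $(U,s)$, and put $\chi=z^\top UU'^\top\bar z$. Gaussian integration and $\mathbb Es=0$ give
$$\mathbb E_G|P_G(z)|^2=\mathbb E[ss'e^\chi]=\mathbb E[ss'(e^\chi-1)].$$
For $|z|\le\rho$ and fixed $U'$, the variable $\chi$ is a linear form in $u$ of norm at most $\rho^2$. By (6), $\mathbb E|e^\chi-1|\le C\rho^2\varepsilon\le C/\rho^2$. Now (12) gives $\mathbb E_G\|P_G\|_\lambda\le C/\rho$.

**Step 4: removing the noise.** By (1), $\mathbb E[e^{z^\top UG}\mid U,J=j]=e^{z^\top Ux_j}Z_j(U^\top z)$. This yields the identity
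$$\mathbb E_U\big[s\,e^{z^\top Ux_j}R_{j,U}(z)\big]=e^{z^\top V_jz/2}\,\mathbb E[P_G(z)\mid J=j].$$
Apply $[g_j,\cdot]$ to both sides and write $R_{j,U}=1+(R_{j,U}-1)$. By (11),
$$\big|\mathbb E_U[s\,g_j(Ux_j)]\big|\le\mathbb E_U\|R_{j,U}-1\|_\lambda+\mathbb E\big[\|P_G\|_\lambda\mid J=j\big].$$
Average over $j$. Steps 2 and 3 bound both terms by $C/\rho$, which proves (10). ∎

## 6 A Polynomial-Time Learner

The learners in Theorem 4.1 search over a net of exponential size. For halfspaces, a convex program gives the same dependence on $d$.

**Theorem 6.1.** Consider adversarial domains from $\mathcal G_{K,L}$, where $h^\star$ is a halfspace through the origin. Some learner stops after observing at most $\exp(\mathrm{poly}(KL/\alpha))\log d$ domains, with probability at least $1-\delta$. For fixed $K,L,\alpha$, its running time and number of examples are polynomial in $d$ and $\log(1/\delta)$.

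For a polynomial $P$ on $\mathbb R^d$, let $\|P\|_*$ be the minimum of $\sum_{a,b}\|M_{ab}\|_{\rm op}$ over all representations
$$P(w)=\sum_{a+b\le\deg P}\langle w^{\otimes a},M_{ab}\,w^{\otimes b}\rangle.$$
This is a norm, and taking tensor products shows that it is submultiplicative.

**Theorem 6.2.** If $x$ is $K$-subgaussian, the polynomial $w\mapsto\mathbb E\langle w,x\rangle^k$ has $\|\cdot\|_*$-norm at most $4(k+1)!\,(C_0K)^k$.

*Proof.* Use the coupling (1). By refining the partition, it suffices to show that $\mathbb E[\xi^k\langle w,x_J\rangle^k]/k!$ has norm at most $4(k+1)$. As power series in $w$,
$$e^{\langle w,x_j\rangle}=E_j(w)\sum_{a\ge0}\frac{\langle\mathbb E[\mathrm{He}_a(G)\mid J=j],w^{\otimes a}\rangle}{a!},\qquad E_j(w)=\exp\big(\tfrac12|w|^2-\log Z_j(w)\big),$$
where $\mathrm{He}_a$ is the Hermite tensor of order $a$.

By Lemma 2.3 and $0\preceq\Sigma_j\preceq I$, the degree-$i$ part of the exponent of $E_j$ has norm at most $1/i$. Since $\exp(\sum_{i\ge1}t^i/i)=\sum_{i\ge0}t^i$, every homogeneous part of $E_j$ has norm at most one. Its part of degree $k-a$ is therefore a sum of at most $k+1$ terms $\langle w^{\otimes b},M_jw^{\otimes(k-a-b)}\rangle$, one for each $b$, with $\|M_j\|_{\rm op}\le1$.

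Fix $a$ and $b$. Multiply the corresponding term by $\xi^k\langle\mathrm{He}_a(G),w^{\otimes a}\rangle$ and take expectations. The result is represented by the matrix $M$ with
$$M^\top v=\mathbb E[\xi^k(M_J^\top v)\otimes\mathrm{He}_a(G)].$$
Bessel's inequality gives $|\mathbb E[f\,\mathrm{He}_a(G)]|^2\le a!\,\mathbb Ef^2$ for every scalar random variable $f$. Applying it to each coordinate of $\xi^kM_J^\top v$ shows that $\|M\|_{\rm op}\le\sqrt{a!}$. The total norm is at most $(k+1)\sum_a(a!)^{-1/2}\le4(k+1)$. ∎

**Remark 6.3.** Combining Theorem 6.2 with the noncommutative Khintchine inequality shows that any $K$-subgaussian random vectors $x_1,\dots,x_n$ satisfy
$$\mathbb E_\sigma\sup_{|w|\le1}\Big|\sum_i\sigma_i\,\mathbb E\langle w,x_i\rangle^k\Big|\le(CKk)^k\sqrt{n\log d}.$$

*Proof of Theorem 6.1.*

**A polynomial loss.** Let $\eta=\alpha/20$. Let $\psi$ equal $1$ on $(-\infty,0]$, equal $0$ on $[\eta/L,\infty)$, and be linear in between. Lemma 2.4 with $\lambda=CL/\eta^2$ gives a function $g$ within $\eta$ of $\psi$. For an even integer $k\ge C(\lambda K)^2$ of that order, define
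$$Q(t)=\eta+\sum_{i<k}\frac{g^{(i)}(0)}{i!}t^i+\frac{(\lambda t)^k}{k!}.$$
By Taylor's theorem, $\psi\le Q\le\psi+2\eta+2(\lambda t)^k/k!$. For unit $w$, subgaussianity gives $\mathbb E(\lambda\langle w,x\rangle)^k/k!\le2^{-k}\le\eta$.

Put $P_{\mathcal D}(w)=\mathbb E_{\mathcal D}Q(y\langle w,x\rangle)$, and let $w^\star$ be the unit normal of $h^\star$. By anticoncentration, every $\mathcal D\in\mathcal G$ satisfies
$$P_{\mathcal D}(w^\star)\le\mathrm{err}_{\mathcal D}(h^\star)+5\eta\le\tau-3\alpha/4.$$
Theorem 6.2, applied to $yx$, gives $\|P_{\mathcal D}\|_*\le B_*:=(CK\lambda)^k$.

**Pseudo-expectations.** Let $\mathcal K_1$ be the convex set of linear functionals $\tilde{\mathbb E}$ on polynomials of degree at most $2k$ that satisfy $\tilde{\mathbb E}1=1$, $\tilde{\mathbb E}p^2\ge0$ for $\deg p\le k$, and $\tilde{\mathbb E}|w|^{2i}\le1$ for $i\le k$. Put $\Psi=(1,w,\dots,w^{\otimes k})$. The matrix $\Gamma=\tilde{\mathbb E}[\Psi\Psi^\top]/(k+1)$ is positive semidefinite with trace at most one. Any two such functionals satisfy
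$$|\tilde{\mathbb E}P_{\mathcal D}-\tilde{\mathbb E}'P_{\mathcal D}|\le(k+1)B_*\|\Gamma-\Gamma'\|_{\rm tr}.\tag{13}$$
Associate with $\tilde{\mathbb E}$ the classifier that predicts $-1$ with probability $\min\{1,\tilde{\mathbb E}Q(\langle w,x\rangle)\}$. The univariate polynomials $Q(t)$ and $Q(t)+Q(-t)-1$ are nonnegative, so they are sums of squares. It follows that this classifier errs on $(x,y)$ with probability at most $\tilde{\mathbb E}Q(y\langle w,x\rangle)$. Its error on $\mathcal D$ is thus at most $\tilde{\mathbb E}P_{\mathcal D}$.

**The algorithm.** Let $\beta=\alpha/(4(k+1)B_*)$. In round $t$:

1. Choose $\tilde{\mathbb E}_t\in\mathcal K_t$ maximizing $S(\Gamma)$ to within $\beta^2/32$, and announce its classifier.
2. On observing a domain $\mathcal D$, estimate $P_{\mathcal D}$ by a polynomial $\hat P$ whose coefficient errors sum to at most $\alpha/8$ in absolute value.
3. Set $\mathcal K_{t+1}=\{\tilde{\mathbb E}\in\mathcal K_t:\tilde{\mathbb E}\hat P\le\tau-\alpha/2\}$.

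**Analysis.** Every monomial of degree at most $k$ has pseudo-expectation in $[-1,1]$. Hence $|\tilde{\mathbb E}\hat P-\tilde{\mathbb E}P_{\mathcal D}|\le\alpha/8$ throughout $\mathcal K_1$. In particular, evaluation at $w^\star$ satisfies each new constraint with slack $\alpha/8$.

The adversary's domain has $\tilde{\mathbb E}_tP_{\mathcal D}>\tau$, whereas $\tilde{\mathbb E}_{t+1}P_{\mathcal D}\le\tau-3\alpha/8$. By (13), $\|\Gamma_t-\Gamma_{t+1}\|_{\rm tr}\ge\beta$. The midpoint of the two functionals lies in $\mathcal K_t$, so (2) gives
$$S(\Gamma_t)+\frac{\beta^2}{32}\ge\frac{S(\Gamma_t)+S(\Gamma_{t+1})}2+\frac{\beta^2}8.$$
The entropy therefore drops by at least $3\beta^2/16$ in every round. It is nonnegative and at most $O(k\log d)$, so there are $O(k\beta^{-2}\log d)$ rounds.

Step 2 estimates $d^{O(k)}$ moments of bounded variance, which median-of-means does with polynomially many examples. Step 1 maximizes a concave function over an explicit bounded convex set in $d^{O(k)}$ variables. Mixing evaluation at $w^\star$ with a small multiple of the uniform distribution on the unit ball gives a strictly feasible point, and the ellipsoid method solves the program in polynomial time. ∎

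## 7 Connection to Locally Decodable Codes

Our potential involves only first and second moments of the parameter, so one might expect bounded covariance of the features to suffice. It does not. With heavier tails, the parameter can store a codeword, and each domain can locally decode one bit of the message.

**Theorem 7.1.** Let $q\ge4$ be a power of two and $m\ge1$. Put
$$d=q^m,\qquad k=\binom{m+q-2}{m},\qquad\alpha=\frac1{8\sqrt q},\qquad\tau=\frac12-\alpha.$$
On the family of centered, $4q$-anticoncentrated domains with $I\preceq\mathbb Exx^\top\preceq2I$, halfspaces have $\mathrm{Gdim}\ge k$. Every learner observing $n\le k/2$ random domains has $\mathbb E\,\mathrm{Er}_{\mathcal P,\tau}\ge1/4$ for some $\mathcal P$ on a feasible subfamily.

For fixed $q$, this gives $k=\Omega((\log d)^{q-2})$ with all other parameters constant. For $m=\lfloor q^{0.01}\rfloor\ge2$, it gives $k\ge(q/m)^m\ge d^{0.99}$ with $q=\mathrm{polylog}(d)$.

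*Proof.* Index the coordinates by $\mathbb F_q^m$. For a polynomial $P$ over $\mathbb F_q$ of total degree at most $q-2$, define $c_P(z)=(-1)^{\operatorname{Tr}P(z)}$, where the trace maps onto $\mathbb F_2$. These polynomials form a $k$-dimensional space of functions, so there are $k$ points on which $c_P$ takes every sign pattern. Since $\sum_{t\in\mathbb F_q}P(z+tv)=0$, we have
$$c_P(z)=\prod_{t\ne0}c_P(z+tv)\quad\text{for all }z,v.$$

For each of the $k$ points $z$, define a domain as follows. Draw a uniform $v\in\mathbb F_q^m$, independent uniform signs $(\xi_t)_{t\ne0}$, and an independent Gaussian $G$. Set
$$x=\sqrt{\frac d{q-1}}\sum_{t\ne0}\xi_t\,e_{z+tv}+\frac G{4q},\qquad y=\mathrm{sign}(\mu)\prod_{t\ne0}\xi_t.$$
Here $\mu$ is the correlation between the majority and the product of $q-1$ uniform signs. It satisfies $|\mu|=2^{-(q-2)}\binom{q-2}{(q-2)/2}\ge1/\sqrt{2q}$. The vector $x$ has covariance $(1+1/(16q^2))I$, and its Gaussian part makes it $4q$-anticoncentrated.

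Consider the unit vector $w=c_P/\sqrt d$. The signs $\xi_t'=\xi_tc_P(z+tv)$ are independent and uniform, and $y=\mathrm{sign}(\mu)\,c_P(z)\prod_t\xi_t'$. Without the Gaussian part, $\langle w,x\rangle=\sum_t\xi_t'/\sqrt{q-1}$, so the error of $w$ is $\frac12-\frac12|\mu|c_P(z)$. By Chebyshev's inequality, the Gaussian part changes the prediction with probability at most $1/(16q)$.

The error is therefore below $\tau-\alpha$ if $c_P(z)=1$, and above $1/2$ otherwise. This shatters the $k$ domains. When $c_P(z)=-1$, flipping the labels brings the error below $\tau-\alpha$. The last claim now follows as in Theorem 4.4, with $p=1$. ∎

## 8 Discussion and Limitations

With subgaussian features, the number of examples and the number of domains scale very differently. For halfspaces, the first is linear in the dimension and the second is logarithmic. Several questions remain.

**Dependence on the accuracy.** Our bounds are tight in $d$ and $n$, but we have not determined the dependence on $\alpha$, $K$, and $L$. For halfspaces, our proof gives a factor $\alpha^{-42}$, so it improves on the VC bound only when $d$ is very large. Remark 6.3 gives the rate $\sqrt{\log d/n}$ for polynomial losses. We do not know whether Lipschitz losses admit the same rate.

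**Efficient and deterministic classifiers.** The efficient learner pays an exponential factor in the accuracy parameters and handles only halfspaces. Both adversarial learners output randomized classifiers. Our deterministic guarantee, through min-max empirical risk minimization, is for random domains.

**Other tail conditions.** A common bound $K$ excludes domains whose means are far apart on the scale of the noise. The range between subgaussian tails and bounded covariance is also open, including general subexponential domains.
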